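# For Neural Networks, the Output Alone Determines Form

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Suppose that the output of a continuous-time recurrent network is recorded once, on an arbitrarily short interval, while its input and initial state are not recorded at all. This article determines how much of the network such a record reveals. The input may be any analytic signal that satisfies no algebraic differential equation. For the error-function sigmoid the answer is exact: the number of inputs needed to reproduce the record without a given set of neurons is the rank of the cut around that set. The record therefore has a unique minimal explanation, whose weights are determined up to relabeling, sign reversals, and linear feedback transformations. For tanh, the same uniqueness holds under explicit generic conditions. In particular, almost every network with m inputs is identified by recording m + 1 of its neurons, while m outputs never suffice. The conclusions about weights also hold when the input is a single Brownian path.*

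**Keywords**—Recurrent networks, Blind identification, Unknown inputs, Ax–Schanuel theorem.

## 1. INTRODUCTION

A standard model for a population of $n$ interacting neurons, with $m$ inputs and $p$ outputs, is

$$\dot x=\alpha x+\vec\sigma(Ax+Bu),\qquad y=Cx+Eu. \tag{1}$$

Here $\alpha$ is a real number, $A,B,C,E$ are matrices of weights, and $\vec\sigma$ applies a sigmoid $\sigma$ to each coordinate. Usually $E=0$ and $\alpha$ is $-1$ or $0$.

Albertini and Sontag (1993) proved, for a large class of activations, that the input/output map of a generic net started at rest determines its weights up to permutations and sign reversals of the neurons. For analytic $\sigma$, they showed that one well-chosen input is enough.

They also treated the model $\dot x=-x+\vec\sigma(Ax)+Bu$, $y=Cx$. Their substitution $x=\tilde x+B\tilde u$, $\dot{\tilde u}=-\tilde u+u$ brings it to the form (1), with weights $(A,AB,C,CB)$. This is one reason for allowing $E\ne0$.

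### 1.1. Identification Without the Input

These results assume that the experimenter knows the input. We ask what remains when *only the output is seen*.

Two things are certainly lost. First, substituting $u=\Phi x+R\bar u$ changes $A$ into $A+B\Phi$ without changing the output. Linear state feedback cannot be told apart from the stimulus.

Second, suppose that the inputs and a set $H$ of neurons act on the remaining neurons and the outputs through only $k$ linear combinations. Then $H$ can be deleted, and those $k$ combinations can be declared to be the inputs.

We show that nothing else is lost. For $\sigma=\operatorname{erf}$ this holds for every net without redundant neurons, whatever its wiring. For $\sigma=\tanh$ it holds under explicit generic conditions, and an example shows that some such condition is needed.

### 1.2. The Idea Behind the Results

All signals in (1) are obtained by linear filtering from the $m$ inputs and the $n$ entries of $\vec\sigma(Ax+Bu)$. Our main technical result, Theorem 4, says that for $\operatorname{erf}$ no family of signals is more economical than this:

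$$\text{rank over linear filters}\ \ge\ \text{number of neurons}+\text{number of free signals}.$$

Now pool the signals of two nets that have the same output, the second net having $\bar m$ inputs. Sharing $p$ independent outputs lowers the left side by $p$. The number of free signals can fall by at most $\bar m$. If $p>\bar m$, the number of neurons must fall too, so the nets have neurons in common. Including the common neurons in the count gives the precise result.

### 1.3. Motivation and Earlier Work

A recorded neural circuit is normally driven by regions that are not recorded. Recurrent models with inferred inputs are fitted to such data (Pandarinath et al., 2018), and one would like to know which features of the fit the data can determine.

Uniqueness theorems with known inputs are available for feedforward nets (Sussmann, 1992; Fefferman, 1994; Vlačić & Bölcskei, 2021) and for feedback systems with one nonlinearity (Boyd & Chua, 1985). The one-experiment theory of Boullé et al. (2026) also uses the input. Path conditions govern identifiability in linear networks of known topology (Hendrickx, Gevers, & Bazanella, 2019).

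Blind identification has been developed for parallel linear channels (Xu, Liu, Tong, & Kailath, 1995), for such channels followed by static nonlinearities (Van Vaerenbergh, Vía, & Santamaría, 2013), and for linear systems with sparse inputs (Poe et al., 2026). For a nonlinear model of fixed structure with unknown inputs, there are rank tests for local identifiability (Villaverde, Tsiantis, & Banga, 2019). We know of no earlier global uniqueness theorem for recurrent nets with free, unmeasured inputs. Here the competing system may have any size, weights, and initial state.

### 1.4. Remarks

Counting inputs by differential transcendence degree is due to Fliess (1989). The filtration in Section 3 is a version of the derived flags of nonlinear control (Aranda-Bricaire, Moog, & Pomet, 1995).

Proposition 5.4 is proved by the method of Ax (1971). It belongs to the family of Ax–Schanuel theorems (see Blázquez-Sanz et al., 2021), and no novelty is claimed for it. The new step is to pass from that algebraic statement to Theorem 4, which concerns differential relations. The count that then gives Theorem 1 is a predimension argument in the style of Hrushovski (1993).

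## 2. DEFINITIONS AND STATEMENTS OF RESULTS

Throughout, $\sigma$ is $\tanh$ or $\operatorname{erf}(s)=\frac{2}{\sqrt\pi}\int_0^se^{-t^2}dt$. A *net* is a system (1), where $n=0$ and $m=0$ are allowed. More generally, a *$\sigma$-system* has the form

$$\dot x=Dx+\vec\sigma(Ax+Bu)+Gu,\qquad y=Cx+Eu. \tag{2}$$

A *run* is a real-analytic solution on an open interval, with no condition on the initial state. Section 8 treats less regular signals. The *potentials* and *rates* of a run are

$$z=Ax+Bu,\qquad r=\vec\sigma(z).$$

An input $u$ is *rich* if its components and all their derivatives are algebraically independent over $\mathbb R$. Section 7 shows that this is the typical case.

An *explanation* of a signal $y$ is a run of a $\sigma$-system whose output is $y$. We mark its data with bars. Given a run of a net $\Sigma$ with output $y$, an explanation *omits* neuron $i$ of $\Sigma$ if $z_i\ne\pm\bar z_j$, as functions of time, for every $j$.

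A net is *irredundant* if no proper subspace of $\mathbb R^n$ defined by equations of the forms $\xi_i=0$ and $\xi_i=\pm\xi_j$ is $A$-invariant and contains $\operatorname{im}B$. A net that fails this condition has silent or duplicated neurons when started at rest; compare the synchrony subspaces of Stewart, Golubitsky, and Pivato (2003). Irredundancy holds if $(A,B)$ is controllable. It also holds if the rows of $B$ are nonzero and distinct up to sign.

Let $H\subseteq\{1,\dots,n\}$ have complement $J$. The *cut matrix* and the *width* of $H$ are

$$M_H=\begin{pmatrix}A_{JH}&B_J\\ C_H&E\end{pmatrix},\qquad \operatorname{wd}(H)=\operatorname{rank}M_H .$$

Here $A_{JH}$ has rows $J$ and columns $H$, $B_J$ consists of rows of $B$, and $C_H$ consists of columns of $C$.

**THEOREM 1.** *Let $\sigma=\operatorname{erf}$, and let $y$ be the output of a run of an irredundant net with rich input. If an explanation of $y$ has $\bar m$ inputs and omits exactly the neurons in $H$, then*

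$$\operatorname{wd}(H)\le\bar m. \tag{3}$$

*For every $H$, equality is attained by a net.*

For tanh we take $E=0$, let $I$ index the nonzero columns of $C$, and assume:

- **(T1)** $|I|\ge p>m$, and all $p\times p$ minors of $C_I$ are nonzero.
- **(T2)** $\det(QB_I)\ne0$ for every rational $m\times|I|$ matrix $Q$ of rank $m$.

When $m=1$, (T2) says that the input weights of the recorded neurons are linearly independent over $\mathbb Q$.

**THEOREM 2.** *Let $\sigma=\tanh$, and let $y$ be the output of a run, with rich input, of an irredundant net satisfying $E=0$, (T1), and (T2). Then (3) holds for every explanation with $\bar m\le m$.*

Two nets are *equivalent* if they have the same $n$ and $m$, the same $\alpha$ when $n>0$, and

$$\bar A=T^{-1}(A+B\Phi)T,\quad \bar B=T^{-1}BR,\quad \bar C=(C+E\Phi)T,\quad \bar E=ER, \tag{4}$$

where $T$ is a signed permutation matrix, $R$ is invertible, and $\Phi$ is arbitrary.

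To delete a set $H$ from $\Sigma$, choose a rank factorization $M_H=\binom{B'}{E'}W$. Let $\Sigma_H$ be the net with the same $\alpha$ and weights $(A_{JJ},B',C_J,E')$. It has $\operatorname{wd}(H)$ inputs and is well defined up to equivalence.

Put $\mu=\min_H\operatorname{wd}(H)$, so that $\mu\le m$. There is a largest set $H^*$ of width $\mu$ (Lemma 4.2). We call $\Sigma_{H^*}$ the *core* of $\Sigma$ and write $n^*$ for its number of neurons. It is the part of the net downstream of the last narrowest cut.

**THEOREM 3.** *Under the hypotheses of Theorem 1 or Theorem 2:*

1. *Every explanation of $y$ has at least $\mu$ inputs.*
2. *An explanation with $\mu$ inputs omits no neuron of the core, and it has at least $n^*$ neurons.*
3. *A net with $\mu$ inputs and $n^*$ neurons can produce $y$ if and only if it is equivalent to the core.*

*In particular, suppose that $\binom BE$ has rank $m$. Then $\Sigma$ is, up to equivalence, the only net with at most $m$ inputs and at most $n$ neurons that can produce $y$ if and only if*

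$$\operatorname{wd}(H)>m\quad\text{for every nonempty }H. \tag{5}$$

The set of all neurons has width at most $p$. So for $n\ge1$, condition (5) requires $p>m$. Generically, this is also enough.

**COROLLARY 2.1.** *Let $\sigma$ be $\operatorname{erf}$ or $\tanh$, let $1\le m<p\le n$, and let $y$ consist of $p$ prescribed coordinates of $x$. Assume that the input is rich.*

1. *For almost every $(A,B)$, Theorem 3 applies and (5) holds. For $\operatorname{erf}$, the exceptions lie in a proper algebraic set.*
2. *Let $m=1$ and $p=2$, and consider only one-input nets with at most $n$ neurons and with all $a_{ii}=0$. For almost every such net with $n$ neurons, $y$ determines $\alpha$, $A$, and the whole state trajectory up to a signed permutation. It determines the input up to a constant factor.*

## 3. GENERAL SETUP

### 3.1. Two Ranks

We work in the field $\mathcal M$ of quotients of real-analytic functions on the interval, with $\partial=d/dt$. For basic differential algebra, see Kolchin (1973). We write $\mathbb R\langle S\rangle$ for the differential field generated by $S$, and $\operatorname{td}$ for transcendence degree. Vectors are often identified with their lists of entries. Spans are real unless otherwise stated.

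Call $f\in\mathcal M$ *active* if it satisfies no algebraic differential equation over $\mathbb R$. The inactive elements form a differential field $\mathcal A$. For a finite set $S\subset\mathcal M$, define:

- $\tau(S)$, the differential transcendence degree of $\mathbb R\langle S\rangle$ over $\mathbb R$;
- $\rho(S)$, the dimension of the span of $S$ in the $\mathbb R(\partial)$-vector space $\mathbb R(\partial)\otimes_{\mathbb R[\partial]}(\mathcal M/\mathcal A)$.

These are the number of free signals and the rank over linear filters from Section 1.2.

For both activations, every derivative $\sigma^{(j)}(s)$ is a polynomial in $s,\sigma(s),\sigma'(s)$. Hence an inactive potential has an inactive rate. Also, all signals of a run are differentially algebraic over $\mathbb R\langle u\rangle$, since the field $\mathbb R\langle u\rangle(x,r,\sigma'(z))$ is closed under $\partial$.

### 3.2. Levels

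Fix a finite set $S$ of analytic functions. Fix also a set $Z$ of active functions, distinct up to sign, with $Z\cup\sigma(Z)\subseteq S$. Put $K=\mathbb R\langle S\rangle$, and let $v\subseteq S$ be a differential transcendence basis. By the chain rule, $K$ contains $\sigma'(Z)$.

**LEMMA 3.1.** *There are $K$-vector spaces $\mathcal D_k$ of $\mathbb R$-linear derivations of $K$, for $k\in\mathbb Z$, with the following properties. Here $F_{k-1}$ denotes the field of constants of $\mathcal D_k$.*

1. *$\mathcal D_k$ is closed under brackets and contains $\mathcal D_{k+1}$ and $[\mathcal D_{k+1},\partial]$.*
2. *$F_{k-1}=\{f\in F_k:\dot f\in F_k\}$, and $\bigcup_kF_k=K$.*
3. *$\delta\sigma^{(j)}(\zeta)=\sigma^{(j+1)}(\zeta)\,\delta\zeta$ for all $\delta\in\mathcal D_k$, $\zeta\in Z$, and $j\ge0$.*
4. *For large $k$, the field $F_k$ is finitely generated over $\mathbb R$ and equals $F_{k-1}(v^{(k)})$. Moreover, $v^{(k)}$ is algebraically independent over $F_{k-1}$, and $\mathcal D_k=\operatorname{Der}(K/F_{k-1})$.*

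*Proof.* The field $K$ is finitely generated over $\mathbb R\langle v\rangle$. Choose a finite generating set $S'\supseteq S\cup\sigma'(Z)$, and put $K_k=\mathbb R(S',v,\dots,v^{(k)})$.

The integers $\operatorname{td}_{\mathbb R}K_k-(k+1)|v|$ are nonnegative and nonincreasing. Choose $k_0$ so that they are constant for $k\ge k_0$ and so that $\partial S'\subseteq K_{k_0}$. Then, for $k\ge k_0$, the higher derivatives of $v$ are algebraically independent over $K_k$, and $\partial K_k\subseteq K_{k+1}$.

For $k>k_0$, put $\mathcal D_k=\operatorname{Der}(K/K_{k-1})$, so that $F_{k-1}=K_{k-1}$. Properties 1 and 4 are clear, and both sides in property 3 vanish. Property 2 follows because, for $f\in K_k$,

$$\dot f-\sum_i\frac{\partial f}{\partial v_i^{(k)}}\,v_i^{(k+1)}\in K_k .$$

For $k\le k_0$, let $\mathcal D_k$ be the smallest $K$-space satisfying property 1. If $f\in F_k$ and $\epsilon\in\mathcal D_{k+1}$, then $[\epsilon,\partial]f=\epsilon\dot f$. This gives property 2. The derivations satisfying property 3 form a $K$-space that contains $\partial$ and is closed under brackets, so property 3 persists. ∎

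The *level* of $f\in K$ is $\inf\{k:f\in F_k\}$. By property 2, differentiation raises a finite level by exactly one. By property 3, $\zeta$ and $\sigma(\zeta)$ have the same level.

Each $F_k$ is a field of constants, so it is algebraically closed in $K$. Thus an element of finite level is active. Conversely, $\bigcap_kF_k$ is a differential field of finite transcendence degree, so every active element has finite level.

The *$k$-rank* of a subset of $K$ is the dimension over $K$ of the span of the functionals $\delta\mapsto\delta f$ on $\mathcal D_k$, as $f$ ranges over the subset.

## 4. CUTS AND EQUIVALENCE

We first verify that the two ambiguities of Section 1.1 occur.

**PROPOSITION 4.1.** *Every output of $\Sigma$ is an output of each equivalent net, and of each $\Sigma_H$. The run of $\Sigma_H$ can be chosen to have potentials $z_J$.*

*Proof.* For (4), define $\bar x,\bar u$ by $x=T\bar x$ and $u=\Phi x+R\bar u$, and use the fact that $\sigma$ is odd. For $\Sigma_H$, take the state $x_J$ and the input $W\binom{x_H}{u}$. ∎

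**LEMMA 4.2.** *The sets of width $\mu$ are closed under union.*

*Proof.* Regard $y,z_J,x_J$ as linear forms in independent variables $(x,u)$. Their span has dimension $|J|+\operatorname{wd}(H)$, and this dimension is a submodular function of $J$. Therefore

$$\operatorname{wd}(H\cup H')+\operatorname{wd}(H\cap H')\le\operatorname{wd}(H)+\operatorname{wd}(H').$$

If the right side is $2\mu$, both terms on the left equal $\mu$. ∎

## 5. TECHNICAL RESULTS

We keep the notation of Section 3.2.

### 5.1. Passing Between Levels

**LEMMA 5.1.** *If $f_1,\dots,f_a\in F_k$ have $k$-rank $b$, then their derivatives span an $F_k$-subspace of $K/F_k$ of dimension at most $b$.*

*Proof.* Number the elements so that $f_1,\dots,f_b$ have $k$-rank $b$. For any other $f$ in the list, there are $\lambda_j\in K$ such that

$$\delta f=\sum_{j\le b}\lambda_j\,\delta f_j\qquad\text{for all }\delta\in\mathcal D_k. \tag{6}$$

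Let $\epsilon\in\mathcal D_{k+1}$. On $F_k$ we have $[\epsilon,\delta]=\epsilon\delta$. Apply $\epsilon$ to (6), and subtract (6) for the derivation $[\epsilon,\delta]$. This gives $\sum_j(\epsilon\lambda_j)\delta f_j=0$ for all $\delta$. Hence $\lambda_j\in F_k$.

Now (6) for $[\epsilon,\partial]$ says that $\epsilon$ annihilates $\dot f-\sum_j\lambda_j\dot f_j$. This element therefore lies in $F_k$. ∎

### 5.2. Linear Independence of Rates

We use the following *independence property*. If the real pairs $(\lambda_i,\theta_i)$ are distinct up to overall sign and all $\lambda_i\ne0$, then the functions $1$ and $\sigma(\lambda_is+\theta_i)$ are linearly independent. For tanh this is due to Sussmann (1992). For erf it follows by differentiation, since the resulting Gaussians have pairwise different rates of decay at $+\infty$.

**LEMMA 5.2.** *Let $X$ be spanned by $\mathcal A\cap K$, all the $v^{(j)}$, and finitely many further elements of $K$. Suppose that*

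$$\partial X\subseteq X+\operatorname{span}\sigma(Z),\qquad Z\subseteq X+F_k .$$

*Then:*

*(a) A basis $w$ of $X\cap F_k$ modulo $F_{k-1}$ has $k$-rank $|w|$.*

*(b) If $f+\sum_\zeta c_\zeta\sigma(\zeta)\in F_k$, with $f\in X$ and $c_\zeta\in\mathbb R$, then $f$ and every $\zeta$ with $c_\zeta\ne0$ lie in $F_k$.*

*In particular, if $Z\subseteq X$, then $\sigma(Z)$ is linearly independent modulo $X$.*

*Proof.* For large $k$, both assertions follow from Lemma 3.1. The hypotheses for $k$ imply those for $k+1$, so we may argue by downward induction.

Let $w'$ be a basis of $X\cap F_{k+1}$ modulo $F_k$, and let $Z'$ be the set of elements of $Z$ of level $k+1$. We claim that

$$1,\ w',\ \sigma(Z')\quad\text{are linearly independent over }F_k. \tag{7}$$

Each $\zeta\in Z'$ is congruent modulo $F_k$ to a nonzero real combination of $w'$. By (a) for $k+1$, we can prescribe $\delta w'$ arbitrarily with $\delta\in\mathcal D_{k+1}$. Choose a real vector of values such that all the real numbers $\lambda_\zeta=\delta\zeta$ are nonzero.

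Take a relation over $F_k$ among the elements in (7), with coefficient $c_\zeta$ on $\sigma(\zeta)$. Applying $\delta^j$ gives

$$\sum_{\zeta\in Z'}c_\zeta\lambda_\zeta^j\sigma^{(j)}(\zeta)=0\qquad(j\ge2).$$

Evaluate at a time $t$ at which the $c_\zeta$ are finite and the $|\zeta(t)|$ are distinct. The function $s\mapsto\sum c_\zeta(t)\sigma(\lambda_\zeta s+\zeta(t))$ is then affine and bounded, hence constant. By the independence property, all $c_\zeta(t)$ vanish. Such times are dense, so $c_\zeta=0$. The remaining coefficients vanish by (a) for $k+1$. This proves (7).

Assertion (b) for $k$ follows from (b) for $k+1$ together with (7).

For (a), the entries of $\dot w$ lie in $F_{k+1}$ and are linearly independent over $\mathbb R$ modulo $F_k$. By (b) for $k+1$, they are congruent modulo $F_k$ to real combinations of $w'$ and $\sigma(Z')$. By (7), they remain independent over $F_k$ in $K/F_k$. Lemma 5.1 now gives (a). ∎

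**COROLLARY 5.3.** *In a run of an irredundant net with rich input, the potentials are active and distinct up to sign. The entries of $r,x,u,\dot u$ are linearly independent over $\mathbb R$.*

*Proof.* Let $S$ consist of $x,u,z,r$, let $v=u$, and let $Z$ represent the active potentials up to sign. Let $X$ be spanned by $\mathcal A\cap K$, $x$, and all $u^{(j)}$. By Lemma 5.2, $\sigma(Z)$ is independent modulo $X$.

Define $\mathcal P\subseteq\mathbb R^n$ by the equations $\xi_i=0$ when $z_i$ is inactive and $\xi_i=\pm\xi_j$ when $z_i=\pm z_j$. It has a basis of signed indicator vectors $\xi^\zeta$, $\zeta\in Z$. Modulo $\mathcal A$,

$$z\equiv\sum_\zeta\zeta\,\xi^\zeta,\qquad r\equiv\sum_\zeta\sigma(\zeta)\,\xi^\zeta .$$

If a row vector $\lambda$ annihilates $\mathcal P$, then

$$0\equiv(\partial-\alpha)\lambda z\equiv\sum_\zeta(\lambda A\xi^\zeta)\sigma(\zeta)+\lambda B(\dot u-\alpha u).$$

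Thus all $\lambda A\xi^\zeta$ vanish, and richness gives $\lambda B=0$. So $\mathcal P$ is $A$-invariant and contains $\operatorname{im}B$. Irredundancy gives $\mathcal P=\mathbb R^n$, which is the first assertion.

In a linear relation among $r,x,u,\dot u$, the coefficients of $r$ must now vanish. Applying $\partial-\alpha$ shows the same for the coefficients of $x$. The rest vanish by richness. ∎

### 5.3. The Rank Inequality

In this subsection $\sigma=\operatorname{erf}$. We use the space $\Omega_{K/F}$ of Kähler differentials. In characteristic zero, elements are algebraically independent over $F$ exactly when their differentials are linearly independent over $K$.

**PROPOSITION 5.4.** *Let $\zeta_1,\dots,\zeta_q$ be distinct elements of $Z$ of level $k$. Put $F=F_{k-1}$, $r_i=\sigma(\zeta_i)$, and $g_i=\sigma'(\zeta_i)$. Then the forms $\omega_i=dr_i-g_i\,d\zeta_i$ are linearly independent in $\Omega_{K/F}$.*

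*Proof.* First note that

$$dg/g+df=0\quad\Longrightarrow\quad f,g\in F. \tag{8}$$

Otherwise $F(f,g)$ is a function field of one variable in which $g$ is nonconstant. Then $dg/g$ has a nonzero residue, while $df$ has none.

Put

$$\gamma_i=dg_i/g_i+d(\zeta_i^2),\qquad \theta_i=\omega_i-r_i\gamma_i .$$

By (8), $\gamma_i\neq0$. Each $\delta\in\mathcal D_k$ acts on forms by $\mathcal L_\delta(a\,db)=\delta a\,db+a\,d(\delta b)$. From $\delta r_i=g_i\delta\zeta_i$ and $\delta g_i=-2\zeta_ig_i\delta\zeta_i$ we obtain $\mathcal L_\delta\omega_i=(\delta r_i)\gamma_i$. Direct calculation then gives

$$\mathcal L_\delta\gamma_i=\mathcal L_\delta\theta_i=0,\qquad d\gamma_i=0,\qquad d\theta_i=\gamma_i\wedge\theta_i .$$

Let $\Gamma$ be the $K$-span of the $\gamma_i$. It is enough to prove that the $\theta_i$ are independent modulo $\Gamma$. Suppose not. After renumbering, take a shortest relation

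$$\sum_{i\le l}c_i\theta_i=\gamma\in\Gamma,\qquad c_1=1. \tag{9}$$

Applying $\mathcal L_\delta$ and using minimality shows that $c_i\in F$ and $\mathcal L_\delta\gamma=0$. So $\gamma$ has coefficients in $F$ with respect to a basis of $\Gamma$ chosen among the $\gamma_i$. In particular, $d\gamma=0$.

The exterior derivative of (9) is therefore

$$\gamma_1\wedge\gamma+\sum_{2\le i\le l}c_i(\gamma_i-\gamma_1)\wedge\theta_i=0 .$$

Since $\theta_2,\dots,\theta_l$ are independent modulo $\Gamma$, we get $\gamma_i=\gamma_1$ for $i\le l$, and $\gamma=\kappa\gamma_1$. Here $\kappa\in F$, because $\mathcal L_\delta\gamma=0$.

Put $s=\zeta_1^2$. By (8), $g_i/g_1\in F$ and $\zeta_i^2=s+a_i$ with $a_i\in F$. The $a_i$ are distinct, because the $\zeta_i$ are distinct up to sign. Set

$$h=\frac{\kappa+\sum_{i\le l}c_ir_i}{g_1},\qquad \psi=\sum_{i\le l}\frac{c_ig_i}{2g_1\zeta_i}.$$

Then (9) becomes $dh=(h+\psi)\,ds$. Hence $h$ is algebraic over $F(s)$ and satisfies $dh/ds-h=\psi$.

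Consider Puiseux expansions over an algebraic closure of $F$. At a finite point, $\psi$ has order at least $-1/2$. A pole of $h$ there would give $dh/ds-h$ order less than $-1$, so $h$ has no finite poles. At infinity, a nonzero $h$ has the same order as $dh/ds-h$, and $\psi$ vanishes there. So $h$ has no poles and vanishes at infinity, which forces $h=0$ and $\psi=0$.

But exactly one term of $\psi$ has a pole over $s=0$. This is a contradiction. ∎

**THEOREM 4.** *Let $S$ be a finite set of analytic functions. Let $Z$ be a set of active functions, distinct up to sign, with $Z\cup\operatorname{erf}(Z)\subseteq S$. Then*

$$\rho(S)\ge|Z|+\tau(S).$$

*Proof.* Let $V$ be the real span of $S$ and all its derivatives, and put $V_k=V\cap F_k$. Define

- $a_k=\dim_{\mathbb R}V_k/V_{k-1}$;
- $b_k$, the $k$-rank of $V_k$;
- $n_k$, the number of elements of $Z$ of level $k$.

Elements of $V_k$ that are independent modulo $V_{k-1}$ are independent over $\mathbb R[\partial]$ modulo $\mathcal A$. Indeed, a nontrivial combination whose highest power of $\partial$ is $j$ has level $k+j$. Hence $b_k\le a_k\le\rho(S)$.

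Let $t_k$ be the dimension of the $K$-span of $dV_k$ in $\Omega_{K/F_{k-1}}$. We bound it in two ways.

The pairing of this span with $\mathcal D_k$ has rank $b_k$. Its kernel contains the $n_k$ independent forms of Proposition 5.4. Thus

$$t_k\ge b_k+n_k .$$

Next, differentiate a basis of $V_{k-1}$ modulo $V_{k-2}$. This gives $a_{k-1}$ elements of $V_k$ that are independent modulo $V_{k-1}$. By Lemma 5.1, their differentials span a space of dimension at most $b_{k-1}$. Completing them to a basis takes $a_k-a_{k-1}$ further elements. Thus

$$t_k\le b_{k-1}+a_k-a_{k-1}.$$

Together, these bounds give

$$a_k-b_k\ \ge\ (a_{k-1}-b_{k-1})+n_k .$$

Sum over a range of $k$ that contains the levels of all elements of $Z$. For large $k$ we obtain $a_k\ge|Z|+b_k$. Also $b_k\ge\tau(S)$ for large $k$, since $v^{(k)}\subseteq V_k$. ∎

## 6. PROOFS OF THE MAIN RESULTS

Fix a run of $\Sigma$ and an explanation of its output. Let $H$ be the omitted set and $J$ its complement. Let $S_1$ and $S_2$ consist of the states, inputs, potentials, and rates of the two runs. Let $\bar Z$ represent, up to sign, the active potentials of the explanation.

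By Corollary 5.3, the set $Z=\bar Z\cup z_H$ consists of $|\bar Z|+|H|$ active functions that are distinct up to sign.

### 6.1. Proof of Theorem 1

Let $U_1,U_2$ be the $\mathbb R(\partial)$-spans of $S_1,S_2$ modulo $\mathcal A$.

The $n+m$ entries of $x,u$ span $U_1$. By Theorem 4 applied to $S_1$, they form a basis. By (2), $U_2$ is spanned by $\bar u$ and $\sigma(\bar Z)$, so $\dim U_2\le\bar m+|\bar Z|$.

The intersection $U_1\cap U_2$ contains $y$, $z_J$, and $x_J=(\partial-\alpha)^{-1}r_J$. Its dimension is therefore at least $|J|+\operatorname{wd}(H)$. Applying Theorem 4 to $S_1\cup S_2$ gives

$$|\bar Z|+|H|+m\ \le\ \dim(U_1+U_2)\ \le\ (n+m)+(\bar m+|\bar Z|)-|J|-\operatorname{wd}(H).$$

This is (3). By Proposition 4.1 and Corollary 5.3, the net $\Sigma_H$ omits exactly $H$ and attains equality. ∎

### 6.2. Proof of Theorem 2

We use Theorem 3 of Ax (1971):

*Let $\mathcal D$ be a set of derivations of a field of characteristic zero, with constant field $F$. Suppose that $a_1,\dots,a_q$ are $\mathbb Q$-linearly independent modulo $F$, and that $e_i\neq0$ satisfy $\delta e_i=e_i\,\delta a_i$ for all $\delta\in\mathcal D$. Then $\operatorname{td}_FF(a,e)\ge q+\operatorname{rank}(\delta a_i)$.*

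Further elements may be adjoined to both the field and the rank, since an element that raises the rank also raises the transcendence degree. We apply the theorem with $a=2\zeta$ and $e=e^{2\zeta}=(1+\tanh\zeta)/(1-\tanh\zeta)$. Write $\Delta=\operatorname{diag}(1-r_i^2)$.

*Step 1: the input of the explanation is rich.* Use the levels for $S=S_1$ and $v=u$, with the potentials of $\Sigma$ as $Z$. The entries of $u$ have level $0$ and are independent modulo $F_{-1}$, as one sees by differentiating them many times. Also $x\subseteq F_{-1}$: if the largest level in $x$ were $k\ge0$, equation (1) would give $\dot x\subseteq F_k$.

By Lemma 5.2(a), with $X$ as in Corollary 5.3, $u$ has $0$-rank $m$. By (T2), the potentials $z_I$ are $\mathbb Q$-independent modulo $F_{-1}$. Since $z_I\subseteq F_{-1}(u)$, Ax's theorem gives

$$\operatorname{td}_{F_{-1}}F_{-1}(u,r_I)\ge|I|+m .$$

Hence the entries $\Delta_{ii}$, $i\in I$, are algebraically independent over $\mathbb R$.

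By the Cauchy–Binet formula, (T1), and (T2), the matrix $C\Delta B$ has rank $m$. For $j\ge1$,

$$\partial^j(\dot y-\alpha y)\equiv C\Delta B\,u^{(j)}\pmod{F_{j-1}}.$$

We can thus solve successively for all high derivatives of $u$. It follows that $\mathbb R\langle S_1\rangle$ has finite transcendence degree over $\mathbb R\langle y\rangle$. So all signals of both runs are differentially algebraic over $\mathbb R\langle\bar u\rangle$. Since $\bar m\le m$ and $u$ is rich, we have $\bar m=m$, and $\bar u$ is a differential transcendence basis for $S_1\cup S_2$.

*Step 2: no recorded neuron is omitted.* Now use the levels for $S=S_1\cup S_2$, $Z=\bar Z\cup z_H$, and $v=\bar u$. Let $X$ be spanned by $\mathcal A\cap K$, $x$, $\bar x$, and all $\bar u^{(j)}$. Then $\partial X\subseteq X+\operatorname{span}\sigma(Z)$, and $X$ contains $\bar Z$ and $z_J$.

Suppose that $H'=H\cap I$ is nonempty, and let $k$ be the largest level in $z_{H'}$. Since $B_I$ has rank $m$,

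$$u\subseteq X+\operatorname{span}z_{H'},\qquad\text{and hence}\qquad Z\subseteq X+\operatorname{span}z_{H'}. \tag{10}$$

So Lemma 5.2 applies at $k$. Applying $\partial-\alpha$ to the equality of the outputs gives

$$C_{H'}r_{H'}\subseteq X+\operatorname{span}\sigma(\bar Z). \tag{11}$$

Put $F=F_{k-1}$. Let $w$ be a basis of $X\cap F_k$ modulo $F$, let $\bar Z_k$ be the part of $\bar Z$ at level $k$, and set $L=F(w,\sigma(\bar Z_k))$. By (11) and Lemma 5.2(b), we have $C_{H'}r_{H'}\subseteq L$.

Let $q$ be the $\mathbb Q$-dimension of the span of $\bar Z_k$ modulo $F$. If an integer combination of elements of $Z$ lies in $F$, the corresponding monomial in the $e^{2\zeta}$ is annihilated by $\mathcal D_k$, so it also lies in $F$. Hence $\operatorname{td}_FL\le|w|+q$.

Define

$$\Lambda=\{\lambda\in\mathbb Q^{H'}:\lambda z_{H'}\in\operatorname{span}_{\mathbb Q}\bar Z_k+F\},\qquad\nu=|H'|-\dim\Lambda .$$

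Ax's theorem and Lemma 5.2(a) give $\operatorname{td}_FL(z_{H'},r_{H'})\ge q+\nu+|w|$. Therefore

$$\operatorname{td}_LL(z_{H'},r_{H'})\ge\nu. \tag{12}$$

We next bound the contributions of the potentials and the rates from above. Write $a_+=\max(a,0)$.

For $\lambda\in\Lambda\oplus\mathbb Q^{I\setminus H'}$, we have $\lambda B_Iu\in X+F$. By (T2), these rows $\lambda B_I$ span a real space of dimension $\min(m,|I|-\nu)$. So $u$, and hence $z_{H'}$, spans at most $(\nu-|I|+m)_+$ dimensions modulo $X+F$. Since $(X+F)\cap F_k\subseteq L$,

$$\operatorname{td}_LL(z_{H'})\le(\nu-|I|+m)_+ . \tag{13}$$

In $\Omega_{K/L}$, the vector of forms $dr_i/(1-r_i^2)$, $i\in H'$, is annihilated by the rows of $C_{H'}\Delta_{H'H'}$. It is also annihilated by $\Lambda$, because the monomials in the $e^{2z_i}$ given by suitable integer multiples of elements of $\Lambda$ lie in $L$.

These equations have rank at least $\dim\Lambda+\min(\nu,p)$. To see this, choose $\dim\Lambda$ columns on which a basis of $\Lambda$ has nonzero determinant. Choose $\min(\nu,p)$ other columns and, by (T1), a nonzero minor of $C$ on them. In the Laplace expansion of the combined minor, the product of the $\Delta_{ii}$ over these other columns has a nonzero coefficient. By the algebraic independence in Step 1, the minor is nonzero. Thus

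$$\operatorname{td}_LL(r_{H'})\le(\nu-p)_+ . \tag{14}$$

Combining (12)–(14), we get

$$\nu\le(\nu-|I|+m)_++(\nu-p)_+ .$$

If $\nu>0$, each term on the right is less than $\nu$, so both must be positive. Then $\nu\ge|I|+p-m>|I|$, which is impossible.

Hence $\nu=0$ and $z_{H'}\subseteq X+F_{k-1}$. By (10), Lemma 5.2 now applies at $k-1$. But (11) gives a linear relation in which an omitted rate of level $k$ has a nonzero coefficient. This contradicts Lemma 5.2(b), so $H'$ is empty.

*Step 3: the cut.* We now have $z_I\subseteq X$, so $u\subseteq X$ and $Z\subseteq X$. Thus $\sigma(Z)$ is independent modulo $X$.

If $\operatorname{wd}(H)>m$, the row space of $M_H$ contains a vector $(\lambda,0)$ with $\lambda\ne0$. Then $\lambda x_H$ is a real combination of $y,z_J,x_J$. Since $y$ and $z_J$ are combinations of $\bar x,\bar u$, applying $\partial-\alpha$ gives

$$\lambda r_H\in X+\operatorname{span}\sigma(\bar Z).$$

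This contradicts independence. Hence $\operatorname{wd}(H)\le m=\bar m$. ∎

*Remark 6.1.* Condition (T2) cannot simply be dropped. Take $A=0$, $B=(1,2)^{\mathsf T}$, and $y=x$. This net is irredundant and satisfies (T1) and (5). Given any $u$, define $\bar u$ by $\tanh u=\sqrt3\tanh\bar u$. The multiple-angle formulas give

$$\tanh2u=\tfrac{\sqrt3}{4}\,(3\tanh3\bar u-\tanh\bar u).$$

So every output is also produced by a net with $\bar A=0$ and $\bar B=(1,3)^{\mathsf T}$, which is not equivalent to the first. By Theorem 3, nothing of this kind happens for erf.

### 6.3. Proof of Theorem 3

Apply (3) to an explanation with $\bar m\le\mu$. It gives $\bar m=\mu=\operatorname{wd}(H)$, so $H\subseteq H^*$. Since the potentials of the core are distinct up to sign, parts 1 and 2 follow. Proposition 4.1 gives the sufficiency in part 3.

For necessity, let $x^*,u^*,r^*$ be the signals of the core, and put $P=\binom{A^*}{C^*}$ and $N=\binom{B^*}{E^*}$ for its weights. The matrix $N$ has $\mu$ independent columns. We have

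$$u^*=W\binom{x_{H^*}}{u},\qquad(\partial-\alpha)u^*=W\binom{r_{H^*}}{\dot u-\alpha u},$$

and $W$ has independent rows. By Corollary 5.3, the entries of $r^*,x^*,u^*,\dot u^*$ are linearly independent.

By part 2, after a signed permutation the explaining net has exactly the potentials of the core. Thus $\bar r=r^*$ and

$$Px^*+Nu^*=\bar P\bar x+\bar N\bar u. \tag{15}$$

Let $\lambda\bar N=0$. Multiply (15) by $\lambda$ and apply $\partial-\bar\alpha$:

$$\lambda(P-\bar P)r^*+(\alpha-\bar\alpha)\lambda Px^*+\lambda N(\dot u^*-\bar\alpha u^*)=0 .$$

Hence

$$\lambda N=0,\qquad\lambda\bar P=\lambda P,\qquad(\alpha-\bar\alpha)\lambda P=0 .$$

Since $\bar N$ has $\mu$ columns, the first two identities give $\bar N=NR$ with $R$ invertible, and $\bar P=P+N\Phi$.

If $n^*>0$, then

$$\operatorname{rank}(P,N)\ge\operatorname{rank}(C^*,E^*)=\operatorname{rank}(C,E)=\operatorname{wd}(\{1,\dots,n\})>\mu .$$

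So some $\lambda$ with $\lambda N=0$ has $\lambda P\ne0$, and $\bar\alpha=\alpha$. This proves part 3.

Finally, suppose that $\binom BE$ has rank $m$. If (5) holds, then $\mu=m$ and the core is $\Sigma$. If (5) fails, some $\Sigma_H$ produces $y$ with fewer neurons and at most $m$ inputs. ∎

*Remark 6.2.* In this proof $\bar x-x^*=e^{\alpha t}\xi$ for a constant vector $\xi$, and (15) becomes

$$N(u^*-\Phi\bar x-R\bar u)=e^{\alpha t}P\xi .$$

If $(P,N)$ has independent columns, it follows that $\bar x=x^*$ and $u^*=\Phi x^*+R\bar u$.

### 6.4. Proof of Corollary 2.1

Outside a proper algebraic set, the rows of $B$ are nonzero and distinct up to sign, so the net is irredundant. Condition (T1) holds, and (T2) excludes countably many proper algebraic sets.

Let $H$ be nonempty and contain $h$ recorded neurons. Then, generically,

$$\operatorname{wd}(H)=h+\operatorname{rank}(A_{J,H\setminus I},B_J)=\min(h+|J|,\ |H|+m)>m,$$

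because $h+|J|\ge p$. This proves part 1.

No diagonal entry of $A$ was used, so the same argument applies in part 2. If both $A$ and $A+B\Phi$ have zero diagonal and all $b_i\ne0$, then $\Phi=0$. The matrix $(P,N)$ generically has independent columns. Indeed, for $I=\{1,2\}$ it does so when the only nonzero weights in $A,B$ are $b_1$ and $a_{j-1,j}$ for $j\ge3$. Remark 6.2 completes the proof. ∎

## 7. RICH INPUTS FOR IDENTIFICATION

Some condition on the input is unavoidable. If $u$ is itself generated by an autonomous net, then $y$ has an explanation with no inputs. Richness excludes this, and it does not depend on the net being identified.

**PROPOSITION 7.1.** *If the Taylor coefficients of $u$ at $0$ are algebraically independent over $\mathbb Q$, then $u$ is rich.*

*Proof.* Suppose that a real differential polynomial $\Psi$ vanishes on $u$. Its coefficients generate a field of finite transcendence degree. So, for some $j_0$, the Taylor coefficients of order at least $j_0$ are algebraically independent over the field generated by the earlier ones and the coefficients of $\Psi$.

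The formal identity $\Psi(u)=0$ therefore survives arbitrary changes of those later coefficients. In particular, $\Psi$ vanishes on every polynomial input with the same first $j_0$ coefficients as $u$. Such inputs realize every finite jet at $t=1$, so $\Psi=0$. ∎

For example, the input $u_i(t)=\sum_j\xi_{ij}t^j/j!$ is almost surely rich when the $\xi_{ij}$ are independent and uniform on $[-1,1]$.

## 8. LESS REGULAR INPUTS

The conclusions about weights also hold for a noisy stimulus, even if the competing system may use any bounded measurable input. The reduction to analytic controls below is in the spirit of Sussmann (1986).

**THEOREM 5.** *Almost every path $u$ of $m$-dimensional Brownian motion on $[0,T]$ has the following property. Let $\Sigma,\bar\Sigma$ be any two $\sigma$-systems, with any initial states. Suppose that the output of $\Sigma$ for $u$ agrees almost everywhere with the output of $\bar\Sigma$ for some bounded measurable input. Then $\Sigma$ has an analytic run with rich input whose output is explained by $\bar\Sigma$.*

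*Consequently, for nets satisfying the hypotheses on weights in Theorem 1 or 2, the conclusions of Theorem 3 about numbers of inputs, numbers of neurons, and equivalence hold for this record.*

*Proof.* We first show that, almost surely, almost every $t_0$ has the following property:

(R) There are no vector $a\neq0$ and set of density one at $t_0$ along which $a\cdot(u(t)-u(t_0))=o(|t-t_0|^{1/2})$.

Fix $t_0$. Consider the event that, for each $j\le m$, the path $h^{-1/2}(u(t_0+hs)-u(t_0))$ stays within $1/(2\sqrt m)$ of the $j$th unit vector for $s\in[(2j-1)/(2m),\,j/m]$. Its probability is positive and independent of $h$. By Fatou's lemma and Blumenthal's zero-one law, it almost surely occurs along a sequence $h\to0$.

On this event, every unit vector $a$ satisfies $|a\cdot(u(t)-u(t_0))|\ge h^{1/2}/(2\sqrt m)$ on a fraction at least $1/(2m)$ of $[t_0,t_0+h]$. This gives (R) at $t_0$, and Fubini's theorem gives it at almost every $t_0$. Fix a path with this property that is also Hölder continuous with exponent $1/3$.

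The joint state $\xi=(x,\bar x)$ is Lipschitz. Almost everywhere it satisfies

$$\dot\xi=f(\xi,u,\bar u),\qquad g(\xi,u,\bar u)=0,$$

where $f$ is analytic and $g$ is the difference of the output maps.

Choose a connected analytic submanifold $M$ of least dimension in which $(\xi,u,\bar u)$ spends a set of times $\mathcal T$ of positive measure. The zero set of a nonzero analytic function on $M$ is covered by countably many analytic submanifolds of smaller dimension. So the trajectory spends zero time in any such set. In particular, $g=0$ on $M$.

For the same reason, we may shrink $M$, keeping $\mathcal T$ of positive measure, so that its projections to $\xi$ and to $(\xi,u)$ have constant rank. We may assume that they are submersions onto submanifolds $M_1$ and $M_2$, each defined by analytic equations with independent differentials. The velocity $\dot\xi$ is tangent to $M_1$ almost everywhere on $\mathcal T$. Hence $f$ is tangent to $M_1$ at every point of $M$.

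We claim that $M_2$ is open in $M_1\times\mathbb R^m$. Otherwise, at each point of $M_2$ some defining function has a nonzero gradient $a$ with respect to $u$. Choose a density point $t_0\in\mathcal T$ satisfying (R). Taylor's formula gives, for $t\in\mathcal T$,

$$a\cdot(u(t)-u(t_0))=O\big(|t-t_0|+|u(t)-u(t_0)|^2\big)=o(|t-t_0|^{1/2}).$$

This contradicts (R) and proves the claim.

Choose a local analytic section $\bar u=\kappa(\xi,u)$ of $M\to M_2$. Adding a constant preserves richness, so there is a rich analytic input with an initial value allowed by this section. Integrating $\dot\xi=f(\xi,u,\kappa(\xi,u))$ on $M_1$ with that input gives the required pair of runs. ∎

In particular, let two nets satisfy the hypotheses on weights in Theorem 1 or 2, and let each be its own core. Then they have the same *set* of outputs from rest if and only if they are equivalent.

## 9. CONCLUSIONS

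For the nets considered here, one record of the output determines the core, up to signed permutations and linear feedback transformations. For erf, the number of inputs needed to do without any given set of neurons is exactly the width of that set.

These are uniqueness results for exact data, and they provide neither an algorithm nor an error bound. Three questions remain open:

- Can the exceptional tanh nets, such as the one in Remark 6.1, be classified?
- Which other activations satisfy the inequality of Theorem 4?
- How accurately can the core be recovered from a noisy record of given length?
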